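# AMSC REVISITED: A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED STRUCTURE SELECTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive Multi-dimensional Structured Compression (AMSC) trains a network with one group penalty on layers and another on filters. Its main theorem asserts that the penalized estimator approaches the risk minimizers and, with probability tending to one, has minimal depth and minimal width. The theorem cannot be proved at its stated strength, because it is false: a ReLU residual network with two parameters satisfies every hypothesis and violates both structural conclusions. We give a short proof of a corrected theorem. Under a regularity condition implicit in the original argument, convergence to the risk minimizers holds as claimed, and depth consistency holds after the thresholding already present in the AMSC algorithm. Width consistency can fail even then. It is restored by granting an assertion left unproved in the original argument, or, with no further hypothesis, by a second training pass. The proof uses one comparison of objective values and the Bolzano–Weierstrass theorem. It needs neither sub-analyticity nor the Łojasiewicz inequality.

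## 1 INTRODUCTION

Deep networks often contain more layers and filters than their task requires. Group penalties can remove these during training, but their analysis is complicated by unidentifiability: equally accurate networks may have different sizes.

The paper *AMSC: Adaptive Multi-dimensional Structured Compression with Theoretical Guarantees*, cited below as [AMSC], addresses this problem by penalizing depth more strongly than width. Its Theorem 4.1 states that the estimator selects the smallest depth among optimal networks, and then the smallest width at that depth. The argument combines a Łojasiewicz inequality, Young's inequality, Lipschitz estimates and the construction of a comparison network. This raises two questions:

(1) Which conclusions follow from the hypotheses?

(2) How much of this machinery do they require?

Our contributions are as follows.

(i) We refute the theorem as stated (Theorem 4.2). In our example, the probabilities of selecting the minimal depth and the minimal width both tend to zero, for every admissible choice of penalty parameters. A variant shows that thresholding does not rescue the width conclusion.

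(ii) We prove a corrected theorem by examining limit points (Theorem 4.3). A single lemma replaces the Łojasiewicz, Young and Lipschitz steps, and it serves for both depth and width.

(iii) We characterize the problems in which a single pass followed by fine thresholding can be tuned to find the minimal width (Proposition 4.4).

We therefore do not prove the original statement. Its convergence conclusion is proved for the original estimator, and its two structural conclusions are proved with the changes just described.

## 2 RELATED WORKS

**Structure selection in neural networks.** Wen et al. (2016) apply group penalties to filters and layers. Rynkiewicz (2006) selects the number of hidden units consistently by an information criterion. The closest theoretical works are Dinh & Ho (2020), on input selection in analytic networks, and Ho & Dinh (2021), on the width of networks with one hidden layer. Both use the Łojasiewicz–Young argument that reappears in [AMSC]. They obtain exact zeros by an additional step, in which the adaptive weights of redundant groups diverge sufficiently fast. The hypotheses of [AMSC] do not ensure this divergence. We know of no other proof or correction of the AMSC theorem.

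**Lasso inconsistency and thresholding.** The lasso can estimate a parameter consistently while retaining spurious coordinates (Zhao & Yu, 2006; Zou, 2006). Our depth counterexample places this known failure of the irrepresentable condition inside a residual network. Our width counterexample uses the familiar fact that a Euclidean group norm does not promote sparsity within the group (Simon et al., 2013). Thresholding is an established remedy for small spurious coordinates (Meinshausen & Yu, 2009; van de Geer et al., 2011; Graczyk et al., 2023).

**Vanishing penalties.** A vanishing penalty selects, among the minimizers of an objective, those of least penalty. This classical principle of Tikhonov regularization is also called viscosity selection (Attouch, 1996). For penalized estimation in non-identifiable statistical models, see Yoshida & Yoshida (2023). Our Lemma A.1 is an instance of the classical principle, and we prove it in full. Our contribution is its application to AMSC and the identification of what it can and cannot yield there.

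## 3 ADAPTIVE MULTI-DIMENSION COMPRESSION

Fix a network $f=f_L\circ\dots\circ f_0$ with parameter $\theta=(\theta_0,\dots,\theta_L)\in\Theta\subseteq\mathbb R^p$. Its middle layers are residual:
$$z_l=z_{l-1}+h_l(z_{l-1},\theta_l),\qquad h_l(\cdot,0)=0,\qquad 1\le l\le L-1.$$
The parameter of each middle layer is partitioned into filters $\theta_{l,j}$. Norms are Euclidean, and sums over $l$ run over middle layers. Depth and width are
$$\operatorname{dep}(\theta)=\sum_l\mathbf 1_{\{\theta_l\ne0\}},\qquad \operatorname{wid}(\theta)=\sum_{l,j}\mathbf 1_{\{\theta_{l,j}\ne0\}}.$$
The sets $\{\operatorname{dep}\le k\}$ and $\{\operatorname{wid}\le k\}$ are finite unions of subspaces, so they are closed.

Let $\tilde\theta$ be a pre-trained parameter with no zero filter, and let $q_l$ and $q_{l,j}$ be the dimensions of $\theta_l$ and $\theta_{l,j}$. The penalties are
$$Q_d(\theta)=\sum_l\frac{\sqrt{q_l}}{\|\tilde\theta_l\|}\|\theta_l\|,\qquad Q_w(\theta)=\sum_{l,j}\frac{\sqrt{q_{l,j}}}{\|\tilde\theta_{l,j}\|}\|\theta_{l,j}\|.\tag{1}$$
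As in the proof in [AMSC], they are treated as fixed functions. We make no claim about weights that diverge with the sample size $n$.

Write $R_n$ for the empirical risk, $R$ for the population risk, and $S_n=\sup_\Theta|R_n-R|$ for the statistical error. For positive, possibly random $\lambda_0,\lambda_1$ depending on $n$, the AMSC estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \{R_n(\theta)+\lambda_0Q_d(\theta)+\lambda_1Q_w(\theta)\}.\tag{2}$$

Algorithm 1 of [AMSC] then sets to zero all middle layers of norm below $\tau_0$ and all filters of norm below $\tau_1$. We denote this pruning map by $T$. The original theorem concerns $\hat\theta$, not $T\hat\theta$.

We also consider a second pass, which is not part of AMSC. It penalizes width within the depth selected by the first pass:
$$\check\theta\in\arg\min\{R_n(\theta)+\lambda_1Q_w(\theta):\ \theta\in\Theta,\ \operatorname{dep}(\theta)\le\operatorname{dep}(T\hat\theta)\}.\tag{3}$$
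If the constraint set is empty, put $\check\theta=\hat\theta$. Throughout, the estimators are assumed to exist and to be measurable.

## 4 CONSISTENCY IN ARCHITECTURE SELECTION

Let $\Theta^*\neq\emptyset$ be the set of minimizers of $R$, and let $R^*$ be the minimum value. The minimal depth, the minimal width at that depth, and the set of minimal networks are
$$l^*=\min_{\Theta^*}\operatorname{dep},\qquad w^*=\min\{\operatorname{wid}(\theta):\theta\in\Theta^*,\ \operatorname{dep}(\theta)=l^*\},$$
$$\Theta^\circ=\{\theta\in\Theta^*:\operatorname{dep}(\theta)\le l^*,\ \operatorname{wid}(\theta)\le w^*\}.$$
Both inequalities in the last line are necessarily equalities. In [AMSC], $l^*$ and $w^*$ are written $l_\theta$ and $w_\theta(l_\theta)$. Call an estimator $\theta'$ *structure consistent* if
$$\mathbb P(\operatorname{dep}(\theta')=l^*)\to1,\qquad \mathbb P(\operatorname{wid}(\theta')=w^*)\to1,\qquad d(\theta',\Theta^*)=o_p(1).$$

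The hypotheses of [AMSC] are the rates
$$\lambda_0=o_p(1),\qquad\lambda_1=o_p(\lambda_0),\qquad S_n=o_p(\lambda_1),\tag{4}$$
and the following three assumptions.

**Assumption 4.1.** *For $\theta,\theta'\in\Theta^*$, if $Q_d(\theta)\le Q_d(\theta')$ then $\operatorname{dep}(\theta)\le\operatorname{dep}(\theta')$, and if $Q_w(\theta)\le Q_w(\theta')$ then $\operatorname{wid}(\theta)\le\operatorname{wid}(\theta')$.*

**Assumption 4.2.** *The loss is sub-analytic in $\theta$.*

**Assumption 4.3.** *The set $\Theta^*$ is bounded.*

**Claim 4.1** ([AMSC], Theorem 4.1). *Under Assumptions 4.1–4.3 and (4), $\hat\theta$ is structure consistent.*

**Theorem 4.2.** *Claim 4.1 is false. There are two problems with squared loss that satisfy Assumptions 4.1–4.3 and admit penalty parameters satisfying (4). For every such choice of parameters:*

*(a) in the first, $\mathbb P(\operatorname{dep}(\hat\theta)=l^*)\to0$ and $\mathbb P(\operatorname{wid}(\hat\theta)=w^*)\to0$;*

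*(b) in the second, $\mathbb P(\operatorname{wid}(\hat\theta)=w^*)\to0$, and no estimator obtained by setting filters of $\hat\theta$ to zero is structure consistent.*

Section 5 proves this theorem. For positive results we must specify the regularity of the parameter space and the risk, which [AMSC] leaves implicit.

**Condition (R).** *The set $\Theta$ is closed and $R$ is lower semicontinuous. For some $\varepsilon>0$ and every $c$, the set $\{\theta\in\Theta:R(\theta)\le R^*+\varepsilon,\ Q_d(\theta)\le c\}$ is bounded.*

By Fatou's lemma, lower semicontinuity holds for any nonnegative loss continuous in $\theta$. The boundedness holds when $\Theta$ is compact, or merely when the unpenalized parameters $\theta_0,\theta_L$ are bounded. Under Assumption 4.3, it also follows from the global bound $R-R^*\ge c_1d(\cdot,\Theta^*)^v$ on which the original proof relies. Both counterexamples satisfy (R). Section 5.3 shows that without (R), even the convergence conclusion can fail.

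Under (R) and Assumption 4.3, $\Theta^*$ and $\Theta^\circ$ are compact. Define
$$M=\arg\min_{\Theta^*}Q_d,\qquad\text{and fix}\quad\theta^\circ\in\arg\min_{\Theta^\circ}Q_d.$$
Also put
$$\Delta_n=\big[R^*+\lambda_0Q_d(\theta^\circ)\big]-\big[R(\hat\theta)+\lambda_0Q_d(\hat\theta)\big].$$

**Theorem 4.3.** *Suppose that Assumptions 4.1 and 4.3, Condition (R) and the rates (4) hold. There is a constant $\tau_*>0$ such that the following hold for all fixed thresholds $\tau_0,\tau_1\in(0,\tau_*)$.*

*(a) $d(\hat\theta,\Theta^*)\le d(\hat\theta,M)=o_p(1)$. With probability tending to one, $\operatorname{dep}(T\hat\theta)=l^*$ and $\operatorname{wid}(T\hat\theta)\ge w^*$.*

*(b) If $\max(\Delta_n,0)=o_p(\lambda_1)$, then $T\hat\theta$ is structure consistent.*

*(c) With no further condition, $T\check\theta$ is structure consistent.*

Pruning only removes components, so (a) also shows that $\hat\theta$ itself is asymptotically neither too shallow nor too narrow.

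Part (b) covers the situation envisaged in [AMSC]. Just before its equation (14), that paper asserts that some $\bar\theta\in\Theta^\circ$ satisfies $Q_d(\bar\theta)=Q_d(\hat\theta)$. Whenever this is true, $Q_d(\theta^\circ)\le Q_d(\hat\theta)$, and hence $\Delta_n\le0$.

The condition in (b) can also be secured by tuning. We have $\Delta_n\le\rho(\lambda_0)$, where
$$\rho(\lambda)=R^*+\lambda Q_d(\theta^\circ)-\inf_\Theta(R+\lambda Q_d)\ge0.$$

**Proposition 4.4.** *Assume the hypotheses of Theorem 4.3.*

*(a) If $M\cap\Theta^\circ=\emptyset$, then $\mathbb P(\operatorname{wid}(T\hat\theta)>w^*)\to1$ for all sufficiently small thresholds.*

*(b) If $M\cap\Theta^\circ\ne\emptyset$, then $\rho(\lambda)=o(\lambda)$ as $\lambda\downarrow0$. Replacing $\lambda_1$ by $\lambda_1+\sqrt{\lambda_0\rho(\lambda_0)}$ preserves (4) and makes $T\hat\theta$ structure consistent for $\tau_0,\tau_1\in(0,\tau_*)$.*

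Appendix A contains both proofs. Comparing objective values shows that every limit point of the estimator is a risk minimizer of small penalty. Assumption 4.1 applies to that limit point, and pruning transfers the conclusion back to the estimator.

## 5 COUNTEREXAMPLES

### 5.1 SETTINGS

**Architectures.** The input layer maps $x\in\mathbb R$ to $z_0=(x,x)$. There are two scalar filters $u$ and $v$, with residual branches
$$z\mapsto(-uz^{(1)},0),\qquad z\mapsto(0,-vz^{(2)}).$$
In the *deep* network they occupy two successive layers. In the *wide* network they are added within one layer. Either way, the last hidden state is $((1-u)x,(1-v)x)$. The output layer is the fixed map
$$f_L(z)=\big(z^{(1)}+\tfrac12z^{(2)}+|z^{(2)}|,\ |z^{(2)}|\big),$$
where $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$.

**Data and risk.** Let $\Theta=[-4,4]^2$, let $X$ be uniform on $(0,\sqrt3)$, and let $y=(-X/2,X)$. For squared loss, $R_n=m_nR$ with $m_n=n^{-1}\sum_iX_i^2$ and
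$$R(u,v)=\big(u+\tfrac v2-|1-v|-2\big)^2+\big(|1-v|-1\big)^2.\tag{5}$$
Since $\mathbb EX^2=1$, we have $S_n=O_p(n^{-1/2})$. Thus $\lambda_0=n^{-1/4}$ and $\lambda_1=n^{-1/3}$ satisfy (4). The box is inessential: everything below also holds for $\Theta=\mathbb R^2$ and $X\equiv1$, where $S_n=0$.

The second square in (5) vanishes exactly when $v\in\{0,2\}$. Therefore
$$\Theta^*=\{A,B\},\qquad A=(3,0),\quad B=(2,2).$$

**Penalties.** Take $\tilde\theta=B$. This is an exact empirical risk minimizer for every $n$, and it is the only one for which all weights in (1) are finite. The examples therefore also apply when the pre-trained model is fitted to the sample.

In both networks $Q_w=(|u|+|v|)/2$. In the deep network $Q_d=Q_w$, and in the wide network $Q_d=\sqrt{u^2+v^2}/2$.

| Network | Point | dep | wid | $Q_d$ | $Q_w$ |
|---|---|---|---|---|---|
| deep | $A$ | 1 | 1 | $3/2$ | $3/2$ |
| deep | $B$ | 2 | 2 | $2$ | $2$ |
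| wide | $A$ | 1 | 1 | $3/2$ | $3/2$ |
| wide | $B$ | 1 | 2 | $\sqrt2$ | $2$ |

The table verifies Assumption 4.1 and gives $l^*=w^*=1$ in both networks. The loss is semialgebraic, so Assumption 4.2 holds. Assumption 4.3 and (R) are immediate.

### 5.2 PROOF OF THEOREM 4.2

**The deep network.** Here $M=\{A\}$. By Theorem 4.3(a), $\hat\theta$ lies in $(2,4)\times(-1,1)$ with probability tending to one. On this open set the objective in (2) is
$$m_n\big[(u+\tfrac32v-3)^2+v^2\big]+\mu(u+|v|),\qquad\mu=(\lambda_0+\lambda_1)/2>0.$$
Moving from $(u,0)$ to $(u-\tfrac32t,t)$ changes the objective by $m_nt^2-\mu t/2$, which is negative for small $t>0$. No minimizer in this set therefore has $v=0$. Hence $\operatorname{dep}(\hat\theta)=\operatorname{wid}(\hat\theta)=2$ with probability tending to one, proving (a).

**The wide network.** Since $\sqrt2<3/2$, we have $M=\{B\}$. Theorem 4.3(a) gives $\hat\theta\to(2,2)$ in probability, so $\mathbb P(\operatorname{wid}(\hat\theta)=2)\to1$. To reach width one by deletion, exactly one coordinate must be set to zero. The result is then close to $(2,0)$ or $(0,2)$, and neither point belongs to $\Theta^*$. This proves (b). ∎

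### 5.3 DISCUSSION

**The gaps in the original proof.** After its equation (13), [AMSC] applies Assumption 4.1 to $\hat\theta$. That assumption concerns only points of $\Theta^*$. Closeness to $\Theta^*$ does not suffice, because depth is discontinuous. Nor can the assumption be imposed on a whole neighbourhood of the origin when there are two middle layers: a sufficiently small vector of depth two has a smaller penalty than any given vector of depth one.

The second gap is the asserted existence of $\bar\theta\in\Theta^\circ$ with $Q_d(\bar\theta)=Q_d(\hat\theta)$. In the wide network the only candidate is $A$. Its penalty is $3/2$, whereas $Q_d(\hat\theta)\to\sqrt2$.

**The role of Condition (R).** Let $(s,u)\in\mathbb R^2$, where $s$ is an unpenalized input parameter and $u$ is the only filter. Put $t=e^s$ and $g(t)=1-t+2t^2\ge7/8$. Take $z_0=(t,0)$, residual branch $(0,u)$, output $(z^{(2)}-g(z^{(1)}),\,z^{(1)}(1-z^{(1)}))$ and label $0$. Then
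$$R_n=R=(u-g(t))^2+t^2(1-t)^2.$$
This function is analytic, with unique minimizer $(s,u)=(0,2)$, which we take as $\tilde\theta$. Assumptions 4.1–4.3 hold.

For $\mu=(\lambda_0+\lambda_1)/2<1$, minimizing $R+\mu|u|$ over $u$ leaves
$$\phi(t)=t^2(1-t)^2+\mu g(t)-\mu^2/4.$$
Since $\phi'(0)<0$ and $\phi(t)\to\infty$ as $t\to\infty$, a minimizer over $t>0$ exists. Every such minimizer satisfies $\phi(t)<\phi(0)$, which forces $g(t)<1$ and hence $t<1/2$. Thus $d(\hat\theta,\Theta^*)>\log2$.

## 6 CONCLUSION

The AMSC estimator approaches the risk minimizers of least depth penalty, and compactness suffices to prove this. Those minimizers have minimal depth, which thresholding recovers. They need not have minimal width, so width selection requires an additional condition or a different procedure.

The corrected theorem is qualitative. It gives no convergence rate, and $\tau_*$ and $\rho$ depend on the unknown distribution. Like the original claim, it concerns global minimizers, and we do not claim that (2) or (3) can be solved efficiently.

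## REFERENCES

[AMSC] *AMSC: Adaptive Multi-dimensional Structured Compression with Theoretical Guarantees.* Manuscript.

H. Attouch. Viscosity solutions of minimization problems. *SIAM Journal on Optimization*, 6, 1996.

V. Dinh and L. S. T. Ho. Consistent feature selection for analytic deep neural networks. *NeurIPS*, 2020. arXiv:2010.08097.

P. Graczyk, U. Schneider, T. Skalski and P. Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158, 2023.

L. S. T. Ho and V. Dinh. Searching for minimal optimal neural networks. arXiv:2109.13061, 2021.

N. Meinshausen and B. Yu. Lasso-type recovery of sparse representations for high-dimensional data. *Annals of Statistics*, 37, 2009.

J. Rynkiewicz. Consistent estimation of the architecture of multilayer perceptrons. *ESANN*, 2006.

N. Simon, J. Friedman, T. Hastie and R. Tibshirani. A sparse-group lasso. *Journal of Computational and Graphical Statistics*, 22, 2013.

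S. van de Geer, P. Bühlmann and S. Zhou. The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electronic Journal of Statistics*, 5:688–749, 2011.

W. Wen, C. Wu, Y. Wang, Y. Chen and H. Li. Learning structured sparsity in deep neural networks. *NeurIPS*, 2016.

J. Yoshida and N. Yoshida. Penalized estimation for non-identifiable models. arXiv:2301.09131, 2023.

P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563, 2006.

H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 2006.

# A PROOFS OF THE POSITIVE RESULTS IN SECTION 4

## A.1 PROOF OF THEOREM 4.3

We use the two deterministic lemmas of Section A.2, and take $\tau_*$ from Lemma A.2.

Random variables tend to zero in probability if and only if every subsequence has a further subsequence tending to zero almost surely. We apply this criterion to the distances in the theorem and to the indicators of the failure events. We may thus assume that $\lambda_0$, $\lambda_1/\lambda_0$ and $S_n/\lambda_1$ tend to zero almost surely, as does $\max(\Delta_n,0)/\lambda_1$ in part (b). Fix an outcome for which they do. For a bounded sequence, it then suffices to verify each conclusion along every convergent subsequence.

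For any $\theta^*\in\Theta^*$, comparing the objective values of $\hat\theta$ and $\theta^*$ gives
$$R(\hat\theta)-R^*+\lambda_0Q_d(\hat\theta)+\lambda_1Q_w(\hat\theta)\le\lambda_0Q_d(\theta^*)+\lambda_1Q_w(\theta^*)+2S_n.\tag{6}$$

**(a)** Take $\theta^*\in M$ and drop the nonnegative term $\lambda_1Q_w(\hat\theta)$. The right side is $\lambda_0(Q_d(\theta^*)+o(1))$. By Lemma A.1, $\hat\theta$ is bounded and each limit point $\eta$ lies in $M$. Hence $d(\hat\theta,M)\to0$. Since $Q_d(\eta)\le Q_d(\theta^\circ)$, Assumption 4.1 gives $\operatorname{dep}(\eta)=l^*$. Lemma A.2 gives the assertions about $T\hat\theta$.

**(b)** With $\theta^*=\theta^\circ$, inequality (6) rearranges to
$$Q_w(\hat\theta)\le Q_w(\theta^\circ)+(\Delta_n+2S_n)/\lambda_1.$$
Each limit point $\eta$ from (a) therefore satisfies $Q_w(\eta)\le Q_w(\theta^\circ)$. Assumption 4.1 gives $\operatorname{wid}(\eta)\le w^*$. Thus $\eta\in\Theta^\circ$, and Lemma A.2 gives all three conclusions.

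**(c)** By (a), for large $n$ the constraint in (3) is $\operatorname{dep}(\theta)\le l^*$. The point $\theta^\circ$ is then feasible, so
$$R(\check\theta)-R^*+\lambda_1Q_w(\check\theta)\le\lambda_1Q_w(\theta^\circ)+2S_n.$$
By Lemma A.1, $\check\theta$ is bounded and each limit point $\eta$ lies in $\Theta^*$ with $Q_w(\eta)\le Q_w(\theta^\circ)$. Assumption 4.1 gives $\operatorname{wid}(\eta)\le w^*$, and closedness of the constraint gives $\operatorname{dep}(\eta)\le l^*$. Again $\eta\in\Theta^\circ$, and Lemma A.2 finishes the proof. ∎

## A.2 RELATED LEMMAS

Both lemmas assume Condition (R) and Assumption 4.3.

**Lemma A.1** (limit points). *Let $Q\in\{Q_d,Q_w\}$, $\theta^*\in\Theta^*$ and $0<\mu_n\to0$. Suppose that $\theta^{(n)}\in\Theta$ satisfies*
$$R(\theta^{(n)})-R^*+\mu_nQ(\theta^{(n)})\le\mu_n\big(Q(\theta^*)+o(1)\big).$$
*Then the sequence is bounded, and every limit point $\eta$ satisfies $\eta\in\Theta^*$ and $Q(\eta)\le Q(\theta^*)$.*

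*Proof.* The excess risk and the penalty are both nonnegative. Hence $R(\theta^{(n)})\to R^*$ and $\limsup Q(\theta^{(n)})\le Q(\theta^*)$. Since $\|\theta_l\|\le\sum_j\|\theta_{l,j}\|$, the penalty $Q_d$ is at most a constant multiple of $Q_w$. For either choice of $Q$, Condition (R) therefore makes the sequence bounded. Closedness of $\Theta$, lower semicontinuity of $R$ and continuity of $Q$ give the assertions about $\eta$. ∎

**Lemma A.2** (pruning). *There is $\tau_*>0$ with the following property. Let $\tau_0,\tau_1\in(0,\tau_*)$, and let $\theta^{(n)}\to\eta\in\Theta^*$ with $\operatorname{dep}(\eta)=l^*$. Then, for large $n$,*
$$\operatorname{dep}(T\theta^{(n)})=l^*,\qquad w^*\le\operatorname{wid}(T\theta^{(n)})\le\operatorname{wid}(\eta).$$
*If $\eta\in\Theta^\circ$, then also $T\theta^{(n)}\to\eta$.*

*Proof.* If $l^*=0$, then $w^*=0$ and every filter is eventually deleted, so any $\tau_*$ works. Otherwise, consider the $l^*$-th largest of the numbers $\max_j\|\theta_{l,j}\|$, and the $w^*$-th largest of the numbers $\|\theta_{l,j}\|$. Both are continuous in $\theta$. By the definitions of $l^*$ and $w^*$, both are positive on the compact set $\Theta^*\cap\{\operatorname{dep}\le l^*\}$. Let $\tau_*>0$ be a common lower bound on that set.

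For large $n$, pruning deletes every filter that vanishes in $\eta$. This gives the upper bounds on depth and width. It retains every filter with $\|\eta_{l,j}\|\ge\tau_*$, because eventually
$$\|\theta^{(n)}_l\|\ge\|\theta^{(n)}_{l,j}\|>\max(\tau_0,\tau_1).$$
There are at least $w^*$ such filters, and they meet at least $l^*$ layers. This gives the lower bounds. If $\eta\in\Theta^\circ$, these are all of its nonzero filters, so $T\theta^{(n)}\to\eta$. ∎

## A.3 PROOF OF PROPOSITION 4.4

**(a)** By Assumption 4.1, every point of $M$ has depth $l^*$. The compact set $M$ is therefore disjoint from the closed set $\{\operatorname{wid}\le w^*\}$, and lies at some distance $\delta>0$ from it. If the network has $N$ filters, then $\|T\theta-\theta\|\le\sqrt N\max(\tau_0,\tau_1)$. When this bound is below $\delta/2$, the conclusion follows from $d(\hat\theta,M)=o_p(1)$.

**(b)** Now $\theta^\circ\in M$. Given $\mu_k\downarrow0$, choose $\theta^{(k)}\in\Theta$ at which $R+\mu_kQ_d$ is within $\mu_k^2$ of its infimum. Lemma A.1, with $\theta^*=\theta^\circ$, shows that this sequence is bounded and has all its limit points in $M$. Hence $Q_d(\theta^{(k)})\to Q_d(\theta^\circ)$, and
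$$0\le\rho(\mu_k)/\mu_k\le Q_d(\theta^\circ)-Q_d(\theta^{(k)})+\mu_k\to0.$$
It follows that $\lambda_1'=\lambda_1+\sqrt{\lambda_0\rho(\lambda_0)}$ satisfies (4) in place of $\lambda_1$. Moreover,
$$\frac{\max(\Delta_n,0)}{\lambda_1'}\le\frac{\rho(\lambda_0)}{\lambda_1'}\le\sqrt{\frac{\rho(\lambda_0)}{\lambda_0}}=o_p(1).$$
Theorem 4.3(b) applies. ∎
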